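\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qf}[2]{\langle #1|#2|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aff}{Aff}

\title{A Short Proof of the Optimal Rates for\\ Incoherent Purity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
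\maketitle

\begin{abstract}
Lee and Wadhwa recently proved that estimating the purity of a $d$-dimensional
state to relative error $\eps$ with adaptive single-copy measurements takes
\[
\Theta\Bigl(\min\Bigl\{\frac{d}{\eps^2}+\frac{d^{3/2}}{\eps},\
\frac{d^2}{\eps}+\frac{\sqrt d}{\eps^2}\Bigr\}\Bigr)
\]
copies, and that the first expression in the minimum is the rate without
adaptivity. Their adaptive lower bound simulates measurements by noisy Gaussian
queries through a Bernoulli factory, and then bounds a Fisher information in the
query model. It also imports the lower bounds for mixedness testing and for
collective measurements.

We give a short, self-contained proof of both rates that uses none of these
ingredients. Because the Born rule is affine in the state, a Gaussian prior
restricted to a convex set of states never gives rise to a posterior with larger
covariance than the Gaussian. With Jensen's inequality, this one fact gives both
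the $d^{3/2}/\eps$ bound previously taken from mixedness testing and the main
$\min\{d/\eps^2,d^2/\eps\}$ bound. Sample splitting shortens the analysis of the
two estimators.
\end{abstract}

\section{Introduction}

The purity $\tr(\rho^2)$ of a state on $\mathbb C^d$ can be as small as $1/d$, so
it is natural to ask for an estimate with small relative error. We consider
algorithms that make \emph{incoherent} measurements: they apply an arbitrary POVM
to one copy of $\rho$ at a time and keep only classical data. Such an algorithm is
\emph{non-adaptive} if its POVMs depend only on a random seed, and \emph{adaptive}
if they may also depend on earlier outcomes.

\begin{definition}[Purity estimation]
A \emph{$(d,\eps)$-purity estimator} is an algorithm whose output $\hat P$
satisfies $|\hat P-\tr(\rho^2)|\le\eps\tr(\rho^2)$ with probability at least $2/3$,
for every state $\rho$ on $\mathbb C^d$. The \emph{copy complexity} is the least
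number of copies with which this can be achieved.
\end{definition}

Lee and Wadhwa~\cite{LW26} determined the copy complexity in both models. Their
adaptive lower bound is assembled from three separate results. The bound
$\Omega(\sqrt d/\eps^2)$ is taken from Acharya, Issa, Shende, and
Wagner~\cite{AISW20}. The bound $\Omega(d^{3/2}/\eps)$ is deduced from the
mixedness testing theorem of Chen, Huang, Li, and Liu~\cite{CHLL22}, which has a
substantial proof of its own. The bound $\Omega(\min\{d/\eps^2,d^2/\eps\})$ is
proved in a classical model of noisy linear queries, where posteriors are exactly
Gaussian. It is then transferred to quantum measurements by rejection sampling and
the Bernoulli factory of Nacu and Peres~\cite{NP05}.

\begin{quote}
\textbf{Question.} \emph{Can these bounds be read off directly from the likelihood
of the measurement outcomes?}
\end{quote}

\subsection{Our results}

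We show that they can, and obtain complete short proofs of the two theorems
of~\cite{LW26}.

\begin{theorem}[Non-adaptive measurements]\label{thm:na}
For $d\ge80$ and $0<\eps\le2^{-14}$, purity estimation with non-adaptive
incoherent measurements has copy complexity
\[
\Theta\Bigl(\max\Bigl\{\frac d{\eps^2},\frac{d^{3/2}}{\eps}\Bigr\}\Bigr).
\]
\end{theorem}

\begin{theorem}[Adaptive measurements]\label{thm:ad}
For $d\ge80$ and $0<\eps\le2^{-14}$, purity estimation with adaptive incoherent
measurements has copy complexity
\[
\Theta\Bigl(\min\Bigl\{\frac{d}{\eps^2}+\frac{d^{3/2}}{\eps},\
\frac{d^2}{\eps}+\frac{\sqrt d}{\eps^2}\Bigr\}\Bigr).
\]
\end{theorem}

We invoke no earlier bound on copy complexity. Beyond elementary probability, we
use the moment formula for a Haar-random vector, the standard net bound for the
operator norm, and Pr\'ekopa's theorem that convolution preserves log-concavity.
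The main new argument is in Section~\ref{sec:adlower}.

\subsection{Technical overview}

\subsubsection{The estimators}

We use split-sample versions of the two estimators of~\cite{LW26}. Wherever the
square of an empirical average would appear, we take the inner product of two
independent averages. The quadratic part of the error is then $\ip W{W'}$ for
independent centered vectors $W,W'$, and a covariance bound is enough to control
it. For the non-adaptive estimator we also subtract $I/d$ before averaging over
the random basis. The term coupling two basis vectors then has a favorable sign
and can be dropped.

\subsubsection{Lower bound ideas}

\paragraph{Log-concave posteriors.}
As in~\cite{LW26}, the main hard instances are states $I/d+\theta$, where $\theta$
is a traceless Gaussian matrix whose coordinates have variance $s^2$. We restrict
$\theta$ to an operator-norm ball, so that these are valid states. Posteriors are
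then not Gaussian. However, the likelihood of a fixed transcript is a product of
positive affine functions of $\theta$, no matter how the POVMs were chosen. It is
therefore log-concave, and every posterior has covariance at most $s^2$ in every
direction. In particular, one measurement moves the posterior mean by $O(s^2d)$,
and after $n$ measurements the posterior mean $m$ has $\E\|m\|_2^2=O(ns^4d^2)$.

\paragraph{Scale $s$ versus scale zero.}
Given the past, the next outcome is distributed as a measurement of $I/d+m$. This
adds at most $d\|m\|_2^2$ to the relative entropy from the maximally mixed
experiment. The total is $O(n^2s^4d^3)$, and $s^2\asymp\eps/d^3$ gives the bound
$d^{3/2}/\eps$.

\paragraph{Two nearby scales.}
To compare the scales $(1\pm\alpha)s$, we fix the transcript and substitute
$\theta\mapsto\theta\pm\alpha(\theta-m)$ in the integrals defining its two
densities. The dilation is centered at the \emph{posterior mean}, which is what
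handles adaptivity: an algorithm can align its measurements with $\theta$, but
$\theta-m$ is small in mean square in every direction that the transcript
determines. After Jensen's inequality, the terms linear in $\alpha$ cancel between
the two signs. What remains is $O(\alpha^2ns^2d^2)$, and this gives the bound
$\min\{d/\eps^2,d^2/\eps\}$.

\subsection{Related work}

\paragraph{Purity estimation.}
The rates, the design of both estimators, the spiked states of
Section~\ref{sec:nalower}, and the choice of two Gaussian scales are due
to~\cite{LW26}. Earlier relative-error bounds appear
in~\cite{AISW20,PTTW26,WC26}. Our non-adaptive statistic is the inner-product
estimator of Anshu, Landau, and Liu~\cite{ALL22}, applied to two samples of one
state. Split-sample correction of quadratic functionals is classical~\cite{BR88}.
For additive error, Li, Liu, Tian, Qin, and Lui~\cite{LLTQL26} recently proved the
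optimal adaptive lower bound by a Fisher information argument, and Akresh and
Beckey~\cite{AB26} gave a short proof at constant accuracy. Those two papers do
not address relative error.

\paragraph{Lower bounds for adaptive measurements.}
Bubeck, Chen, and Li~\cite{BCL20} brought the chain rule for relative entropy to
mixedness testing. The sharp bound of~\cite{CHLL22} uses Gaussian perturbations
and controls each step of the likelihood ratio by the Frobenius norm of a matrix
depending on the transcript. Proposition~\ref{prop:zero} follows that outline,
with the covariance bound replacing their recursive analysis of Gaussian moments.
Bounding an integrated likelihood from below by Jensen's inequality is also a step
in the tomography lower bound of~\cite{CHLLS23}, and a log-Sobolev inequality is
used for adaptive tomography in~\cite{KLMR26}. The covariance bound is due to
Brascamp and Lieb~\cite{BL76}, and applying it along a martingale of measures is
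familiar from stochastic localization~\cite{Eld13}. To our knowledge, its use for
purity estimation and the two-sided dilation about the posterior mean are new.

\section{Preliminaries}

Let $\HH$ be the real space of traceless Hermitian $d\times d$ matrices, of
dimension $D=d^2-1$. We write $\ip AB=\tr(AB)$ for Hermitian matrices and
$\|\cdot\|_p$ for Schatten norms. Every state has the form $\rho=I/d+\theta$ with
$\theta\in\HH$, and its purity is $P=1/d+\|\theta\|_2^2$.

\paragraph{Moments.}
For a Haar-random unit vector $u\in\mathbb C^d$, we have the standard formula
\begin{equation}\label{eq:haar}
\E\prod_{j=1}^r\qf u{M_j}
=\frac{1}{d(d+1)\cdots(d+r-1)}\sum_{\pi\in S_r}\
\prod_{\text{cycles }c\text{ of }\pi}\tr\Bigl(\prod_{j\in c}M_j\Bigr).
\end{equation}
If $W,W'$ are independent centered random vectors with common covariance $\Sigma$,
and $w$ is fixed, then $\ip wW$, $\ip w{W'}$ and $\ip W{W'}$ are centered and
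uncorrelated. Expanding gives
\begin{equation}\label{eq:split}
\E\ip W{W'}^2=\tr(\Sigma^2),\qquad
\Var\ip{w+W}{w+W'}=2\ip w{\Sigma w}+\tr(\Sigma^2).
\end{equation}

\paragraph{Log-concavity.}
Let $\gamma_s$ denote the centered Gaussian measure on $\HH$ with covariance
$s^2\,\mathrm{Id}$, and also its density.

\begin{fact}[Brascamp--Lieb~\cite{BL76}]\label{fact:BL}
Let $F\ge0$ be a bounded, compactly supported, log-concave function on $\HH$ with
positive integral. The probability density proportional to $F\gamma_s$ has
covariance at most $s^2\,\mathrm{Id}$.
\end{fact}

\begin{proof}
The covariance is the Hessian at $h=0$ of
\[
\log\int e^{\ip h\theta}F(\theta)\gamma_s(\theta)\,d\theta
=\tfrac12s^2\|h\|_2^2+\log(F*\gamma_s)(s^2h).
\]
The last term is concave in $h$, because a convolution of log-concave functions is
log-concave~\cite{Pre73}.
\end{proof}

\paragraph{Transcripts.}
Any POVM $M$ can be written as $M(dy)=A(y)\,\nu(dy)$, where $\nu=\tr M/d$ is its
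outcome law on $I/d$. In the discrete case, $A(y)=dM_y/\tr M_y$. Fix an algorithm
that uses $n$ copies. Let $T_t$ consist of its random seed and its first $t$
outcomes, and put $T=T_n$. Let $A_t$ be the matrix $A(y)$ of the $t$th outcome,
which is a function of $T_t$. Write $\PP_\theta$ and $\E_\theta$ for the law of $T$
and its expectation when the state is $I/d+\theta$. Then
\begin{equation}\label{eq:A}
A_t\succeq0,\qquad \tr A_t=d,\qquad \|A_t-I\|_2\le\|A_t\|_2\le d,\qquad
\E_0[A_t\mid T_{t-1}]=I,
\end{equation}
and the Born rule gives
\begin{equation}\label{eq:L}
\frac{d\PP_\theta}{d\PP_0}(T)=L_T(\theta):=\prod_{t=1}^n\bigl(1+\ip{A_t}\theta\bigr).
\end{equation}

All our lower bounds go through the following form of Le Cam's method. A
\emph{prior} is a measure of mass at most one on
$\{\theta\in\HH:I/d+\theta\succeq0\}$. For two priors $\mu_-,\mu_+$, define
\[
q_\pm(T)=\int L_T\,d\mu_\pm,\qquad \Aff(\mu_-,\mu_+)=\E_0\sqrt{q_-q_+}.
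\]
Call the priors \emph{separated} if, for some $0\le r\le1/d$,
\[
\mu_-\{\|\theta\|_2^2>r-3\eps/d\}\le0.01
\quad\text{and}\quad
\mu_+\{\|\theta\|_2^2<r+3\eps/d\}\le0.01.
\]

\begin{lemma}\label{lem:lecam}
For a $(d,\eps)$-purity estimator with $\eps<1/3$, any two separated priors
satisfy $\Aff(\mu_-,\mu_+)\le0.96$.
\end{lemma}

\begin{proof}
Let $P_*=1/d+r\le2/d$. Then
$(1+\eps)(P_*-3\eps/d)<P_*<(1-\eps)(P_*+3\eps/d)$, so
\[
\kappa:=\E_0\min\{q_-,q_+\}
\le\E_0\bigl[q_-\mathbf 1_{\hat P\ge P_*}\bigr]
+\E_0\bigl[q_+\mathbf 1_{\hat P<P_*}\bigr]
\le2\bigl(\tfrac13+0.01\bigr)<0.7.
\]
By Cauchy--Schwarz,
$\Aff^2\le\kappa\,\E_0\max\{q_-,q_+\}\le\kappa(2-\kappa)\le0.91<0.96^2$.
\end{proof}

\section{Non-adaptive estimator}

\begin{theorem}\label{thm:naupper}
For $d\ge2$ and $0<\eps\le1$, there is a non-adaptive $(d,\eps)$-purity estimator
using $O(\max\{d^{3/2}/\eps,\,d/\eps^2\})$ copies.
\end{theorem}

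Draw a Haar-random orthonormal basis $u_1,\dots,u_d$ and measure two groups of $k$
copies in it. Let $\hat p,\hat p'\in\mathbb R^d$ be the two empirical
distributions, and set $Z=(d+1)\ip{\hat p}{\hat p'}-1$.

\begin{lemma}\label{lem:navar}
We have $\E Z=P$ and $\Var Z\le60\,(d^3/k^2+1/d)\,P^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:naupper}]
Let $\eta=\max\{\eps,d^{-1/2}\}$ and $k=\lceil d^{3/2}/\eta\rceil$, so that
$\Var Z\le120\eta^2P^2$. By Chebyshev's inequality, the mean of
$\lceil360\eta^2/\eps^2\rceil$ independent runs is a $(d,\eps)$-purity estimator.
It uses $O(d^{3/2}\eta/\eps^2)$ copies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:navar}]
Put $x=\|\theta\|_2^2\le P$ and $w_i=\qf{u_i}\theta$, so that the outcome
probabilities are $p_i=1/d+w_i$. Since $\tr\theta=0$, formula \eqref{eq:haar} gives
\[
\E w_i^2=\frac{x}{d(d+1)},\qquad
\E w_i^4\le\frac{3x^2+6\tr(\theta^4)}{d^4}\le\frac{9x^2}{d^4},\qquad
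\E p_i^2\le\frac2{d^2}.
\]
We have $\ip{\hat p}{\hat p'}=1/d+\ip{w+W}{w+W'}$, where $W=\hat p-p$ and
$W'=\hat p'-p$. Given the basis, this has mean $1/d+\|w\|_2^2$. As
$\E\|w\|_2^2=x/(d+1)$, it follows that $\E Z=P$.

Given the basis, $W$ and $W'$ are independent with covariance at most
$\operatorname{diag}(p)/k$. By \eqref{eq:split} and Cauchy--Schwarz, the expected
conditional variance of $\ip{\hat p}{\hat p'}$ is at most
\[
\frac2k\sum_i\E p_iw_i^2+\frac1{k^2}\sum_i\E p_i^2
\le\frac{10x}{kd^2}+\frac2{k^2d}.
\]

To bound the variance of the conditional mean, condition on $u_1$ and apply
\eqref{eq:haar} in $u_1^\perp$. The compression of $\theta$ to this subspace has
trace $-w_1$ and squared norm $x-2\qf{u_1}{\theta^2}+w_1^2$. Since
$w_1^2\le\qf{u_1}{\theta^2}$, we get $d(d-1)\,\E[w_2^2\mid u_1]\le x$. Hence
\[
\Var\|w\|_2^2\le d\,\E w_1^4+x\,\E w_1^2-\frac{x^2}{(d+1)^2}\le\frac{10x^2}{d^3}.
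\]
Adding the two contributions and using $(d+1)^2\le4d^2$ and $P\ge1/d$, we obtain
$\Var Z\le40\,(d/k+d^3/k^2+1/d)\,P^2$. Finally, $2d/k\le d^3/k^2+1/d$.
\end{proof}

\section{Adaptive estimator}

\begin{theorem}\label{thm:adupper}
For $d\ge2$ and $0<\eps\le1$, there is an adaptive $(d,\eps)$-purity estimator
using $O(d^2/\eps+\sqrt d/\eps^2)$ copies.
\end{theorem}

The uniform POVM returns a unit vector $\psi$ whose density with respect to Haar
measure is $d\qf\psi\rho$. Put $X=(d+1)\proj\psi-I$. Let $\hat\rho$ and
$\hat\rho'$ be the averages of $X$ over two groups of $k$ copies. Measure the
observable $G=\hat\rho+\hat\rho'$ on $k$ further copies, let $\bar Y$ be the mean
result, and output $Z=\bar Y-\ip{\hat\rho}{\hat\rho'}$.

\begin{lemma}\label{lem:advar}
We have $\E(Z-P)^2\le4P^{3/2}/k+11d^2/k^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:adupper}]
Take $k=\lceil24(d^2/\eps+\sqrt d/\eps^2)\rceil$. Since $P\ge1/d$, we have
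$\E(Z-P)^2\le(4\sqrt d/k+11d^4/k^2)P^2\le\eps^2P^2/3$. Now apply Markov's
inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:advar}]
For $V\in\HH$, formula \eqref{eq:haar} gives
\[
\E\ip XV=\ip\rho V,\qquad
\E\ip XV^2=\frac{d+1}{d+2}\bigl(\tr(V^2)+2\tr(\rho V^2)\bigr)\le3\|V\|_2^2.
\]
Thus $W=\hat\rho-\rho$ and $W'=\hat\rho'-\rho$ are independent centered vectors in
$\HH$ with covariance at most $(3/k)\,\mathrm{Id}$. Also $X^2=(d-1)X+dI$, so the
matrix square of $W$ satisfies $\E W^2\preceq\E X^2/k\preceq(2d/k)I$. Expanding the
definition of $Z$,
\[
Z-P=\bigl(\bar Y-\ip\rho G\bigr)-\ip W{W'}.
\]
Given $W$ and $W'$, the first term is centered with variance at most
$\tr(\rho G^2)/k$. Since $\E G^2=4\rho^2+2\E W^2$, equation \eqref{eq:split} yields
\[
\E(Z-P)^2\le\frac{4\tr(\rho^3)+4d/k}{k}+\frac{9d^2}{k^2}.
\]
The lemma follows from $\tr(\rho^3)\le P^{3/2}$ and $4d\le2d^2$.
\end{proof}

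\section{Non-adaptive lower bounds}\label{sec:nalower}

From now on, $d\ge80$ and $0<\eps\le2^{-14}$. The term $d^{3/2}/\eps$ of
Theorem~\ref{thm:na} is proved in the next section, for all incoherent algorithms.
Here we prove the term $d/\eps^2$. The same pair of states also gives the term
$\sqrt d/\eps^2$ of Theorem~\ref{thm:ad}.

\begin{proposition}\label{prop:spike}
An incoherent $(d,\eps)$-purity estimator needs $n\ge\sqrt d/(800\eps^2)$ copies.
If it is non-adaptive, it needs $n\ge d/(800\eps^2)$ copies.
\end{proposition}

\begin{proof}
Let $\tau=d^{-1/2}$ and $\alpha=4\eps$. For a unit vector $v$, put
$\theta=\tau(\proj v-I/d)$. The point masses at $(1\pm\alpha)\theta$ are separated
priors, with $r=\|\theta\|_2^2=(1-1/d)/d$. Set
$\xi_t=\ip{A_t}\theta/(1+\ip{A_t}\theta)\in[-1,1]$. Then
$L_T((1\pm\alpha)\theta)=L_T(\theta)\prod_t(1\pm\alpha\xi_t)$, so
Lemma~\ref{lem:lecam} gives
\[
0.96\ge\E_\theta\prod_t\sqrt{1-\alpha^2\xi_t^2}\ge1-\alpha^2\sum_t\E_\theta\xi_t^2.
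\]
Hence $\sum_t\E_\theta\xi_t^2\ge1/(400\eps^2)$ for every $v$. On the other hand,
with $a_t=\qf v{A_t}\ge0$,
\begin{equation}\label{eq:spike}
\E_\theta[\xi_t^2\mid T_{t-1}]
=\E_0\Bigl[\frac{\tau^2(a_t-1)^2}{1-\tau+\tau a_t}\Bigm|T_{t-1}\Bigr].
\end{equation}
Since $(a_t-1)^2\le a_t^2+1$, the fraction is at most $\tau a_t+\tau^2/(1-\tau)$.
By \eqref{eq:A}, its conditional mean is at most $2\tau$. This proves the first
claim.

For a non-adaptive algorithm, \eqref{eq:spike} depends only on the seed, whose law
is the same for all states. Therefore
$\E_\theta\xi_t^2\le2\tau^2\,\E_0\qf v{A_t-I}^2$. By \eqref{eq:haar} and
\eqref{eq:A}, the average of the right side over a Haar-random $v$ is at most
$2\tau^2=2/d$. This proves the second claim.
\end{proof}

\section{Adaptive lower bounds}\label{sec:adlower}

\begin{theorem}\label{thm:adlower}
An incoherent $(d,\eps)$-purity estimator needs
\[
n=\Omega\Bigl(\frac{d^{3/2}}\eps\Bigr)
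\qquad\text{and}\qquad
n=\Omega\Bigl(\min\Bigl\{\frac d{\eps^2},\frac{d^2}\eps\Bigr\}\Bigr)
\]
copies, even if it is adaptive.
\end{theorem}

We bound the posterior in Section~\ref{sec:post}, deduce two affinity bounds in
Section~\ref{sec:scales}, and choose the parameters in Section~\ref{sec:final}.

\subsection{The posterior}\label{sec:post}

Let $B=\{\theta\in\HH:\|\theta\|_\infty\le1/(4d)\}$. Every point of $2B$ defines a
state, and \eqref{eq:A} gives
\begin{equation}\label{eq:quarter}
|\ip{A_t}\theta|\le1/4\qquad\text{for }\theta\in B.
\end{equation}
Throughout, the scale $s$ satisfies $0<s^2\le2^{-10}d^{-3}$. Then
$z:=\gamma_s(B)\ge0.99$. Indeed, $\|\theta\|_\infty\le2\max_u|\qf u\theta|$, where
$u$ ranges over a $1/4$-net of the unit sphere of size at most
$9^{2d}$~\cite[Chapter~4]{Ver18}. Each $\qf u\theta$ is a centered Gaussian with
variance at most $s^2$, so $1-z\le2\cdot9^{2d}e^{-8d}\le0.01$.

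Draw $\theta$ from $\gamma_s$ conditioned on $B$, and run the algorithm on
$I/d+\theta$. In the rest of the paper, $\E$ without a subscript refers to this
experiment. Its transcript has density $q/z$ with respect to $\PP_0$, where
\[
q(T)=\int_BL_T(\theta)\gamma_s(\theta)\,d\theta.
\]
Let $m_t\in B$ and $C_t$ be the mean and covariance of $\theta$ given $T_t$.

\begin{lemma}\label{lem:post}
For every $t$, we have $C_t\preceq s^2\,\mathrm{Id}$ and
$\E\|m_t\|_2^2\le2ts^4d^2$.
\end{lemma}

\begin{proof}
The posterior density is proportional to $\gamma_s(\theta)$ times the log-concave
function $\mathbf 1_B(\theta)\prod_{j\le t}(1+\ip{A_j}\theta)$. So
Fact~\ref{fact:BL} gives the first claim. By Bayes' rule,
\[
m_t-m_{t-1}=\frac{C_{t-1}(A_t-I)}{1+\ip{A_t}{m_{t-1}}},
\]
where the operator $C_{t-1}$ acts on the vector $A_t-I\in\HH$. By \eqref{eq:A} and
\eqref{eq:quarter}, this increment has norm at most $\frac43s^2d$. The second claim
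follows because $(m_t)$ is a martingale and $m_0=0$ by symmetry.
\end{proof}

\subsection{Comparing Gaussian scales}\label{sec:scales}

We write $\gamma|_S$ for the restriction of $\gamma$ to $S$, without renormalizing,
and $\delta_0$ for the point mass at $0$.

\begin{proposition}[Scale $s$ versus scale zero]\label{prop:zero}
We have $\Aff(\delta_0,\gamma_s|_B)\ge0.99\exp(-n^2s^4d^3/2)$.
\end{proposition}

\begin{proof}
Each factor in \eqref{eq:L} is affine in $\theta$. So, given $T_{t-1}$, the $t$th
outcome has density $1+\ip{A_t}{m_{t-1}}$ relative to its conditional law under
$\PP_0$, and $q/z$ is the product of these densities. By Cauchy--Schwarz,
$\ip{A_t}{m_{t-1}}^2\le d\tr(A_tm_{t-1}^2)$. Together with \eqref{eq:A} and
$\tr m_{t-1}=0$, this gives
\[
\E\bigl[\ip{A_t}{m_{t-1}}\bigm|T_{t-1}\bigr]
=\E_0\bigl[\ip{A_t}{m_{t-1}}+\ip{A_t}{m_{t-1}}^2\bigm|T_{t-1}\bigr]
\le d\|m_{t-1}\|_2^2.
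\]
Using $\log(1+y)\le y$ and Lemma~\ref{lem:post}, we obtain
\[
\E\log(q/z)\le d\sum_{t=1}^n\E\|m_{t-1}\|_2^2\le n^2s^4d^3.
\]
The affinity equals $\E_0\sqrt q=\sqrt z\;\E\exp\bigl(-\frac12\log(q/z)\bigr)$, and
Jensen's inequality completes the proof.
\end{proof}

\begin{proposition}[Two nearby scales]\label{prop:near}
For $0<\alpha\le1/4$,
\[
\Aff\bigl(\gamma_{(1-\alpha)s}|_{2B},\ \gamma_{(1+\alpha)s}|_{2B}\bigr)
\ge0.99\exp(-6\alpha^2ns^2d^2).
\]
\end{proposition}

\begin{proof}
Fix the transcript $T$, and write $m=m_n$ and $\lambda_\pm=1\pm\alpha$. The
dilation
\[
\theta\longmapsto\theta_\pm=m+\lambda_\pm(\theta-m)=\theta\pm\alpha(\theta-m)
\]
maps $B$ into $2B$ and has Jacobian $\lambda_\pm^D$. Moreover,
$\lambda_\pm^D\gamma_{\lambda_\pm s}(\theta_\pm)=\gamma_s(\theta_\pm/\lambda_\pm)$.
Changing variables in the integral defining $q_\pm$ therefore gives
\begin{equation}\label{eq:dilate}
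q_\pm(T)\ge\int_BL_T(\theta_\pm)\,\gamma_s(\theta_\pm/\lambda_\pm)\,d\theta
=q(T)\,\E\Bigl[\frac{L_T(\theta_\pm)}{L_T(\theta)}\cdot
\frac{\gamma_s(\theta_\pm/\lambda_\pm)}{\gamma_s(\theta)}\Bigm|T\Bigr].
\end{equation}
The first ratio is $\prod_t(1\pm\alpha\xi_t)$, where now
$\xi_t=\ip{A_t}{\theta-m}/(1+\ip{A_t}\theta)$. The matrix $A_t$ is determined by
$T$, so \eqref{eq:A}, \eqref{eq:quarter} and $C_n\preceq s^2\,\mathrm{Id}$ give
\[
|\xi_t|\le2/3,\qquad \E[\xi_t^2\mid T]\le2s^2d^2.
\]
For the second ratio, write $\theta_\pm/\lambda_\pm=(\theta-m)+m/\lambda_\pm$ and
$\theta=(\theta-m)+m$. As $\theta-m$ has posterior mean zero, the logarithm of this
ratio has posterior mean $-(\lambda_\pm^{-2}-1)\|m\|_2^2/(2s^2)$.

Now take logarithms in \eqref{eq:dilate}, apply Jensen's inequality, and add the
results for the two signs:
\begin{align*}
\log\frac{q_-q_+}{q^2}
&\ge\sum_{t=1}^n\E\bigl[\log(1-\alpha^2\xi_t^2)\bigm|T\bigr]
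-\bigl(\lambda_-^{-2}+\lambda_+^{-2}-2\bigr)\frac{\|m\|_2^2}{2s^2}\\
&\ge-4\alpha^2\Bigl(ns^2d^2+\frac{\|m\|_2^2}{s^2}\Bigr).
\end{align*}
Here we used $\log(1-y)\ge-2y$ for $0\le y\le1/2$, and
$\lambda_-^{-2}+\lambda_+^{-2}-2\le6\alpha^2/(1-\alpha^2)^2\le8\alpha^2$. By
Lemma~\ref{lem:post}, the last line has expectation at least $-12\alpha^2ns^2d^2$.
The affinity equals $z\,\E\exp\bigl(\frac12\log(q_-q_+/q^2)\bigr)$, and Jensen's
inequality again completes the proof.
\end{proof}

\subsection{Putting things together}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:adlower}]
Under $\gamma_\sigma$, for any $\sigma>0$, the variable $\|\theta\|_2^2/(\sigma^2D)$
has mean $1$ and variance $2/D$. By Chebyshev's inequality, outside a set of
measure $0.01$,
\begin{equation}\label{eq:shell}
(1-16/d)\,\sigma^2D\le\|\theta\|_2^2\le(1+16/d)\,\sigma^2D.
\end{equation}
Note also that $\log(0.99/0.96)>0.03$.

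For the first bound, take $s^2=8\eps/d^3\le2^{-10}d^{-3}$. The left side of
\eqref{eq:shell} with $\sigma=s$ is at least $6\eps/d$. So $\delta_0$ and
$\gamma_s|_B$ are separated, with $r=3\eps/d$. Lemma~\ref{lem:lecam} and
Proposition~\ref{prop:zero} give $32n^2\eps^2/d^3\ge0.03$, that is,
$n=\Omega(d^{3/2}/\eps)$.

For the second bound, take
\[
\alpha=\max\{2^{12}\eps,\ 20/d\}\le\frac14,\qquad
s^2=\frac{4\eps}{\alpha d^3}\le2^{-10}d^{-3},\qquad r=s^2D\le\frac1d.
\]
Since $16/d\le4\alpha/5$, we have $(1+\alpha)(1-16/d)\ge1\ge(1-\alpha)(1+16/d)$.
Thus \eqref{eq:shell} implies $\|\theta\|_2^2\ge(1+\alpha)r$ when
$\sigma=(1+\alpha)s$, and $\|\theta\|_2^2\le(1-\alpha)r$ when $\sigma=(1-\alpha)s$.
As $\alpha r\ge3\eps/d$, the two priors of Proposition~\ref{prop:near} are
separated. Lemma~\ref{lem:lecam} gives
$0.03\le6\alpha^2ns^2d^2=24\alpha\eps n/d$, and so
\[
n\ge\frac{d}{800\,\alpha\eps}
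=\Omega\Bigl(\min\Bigl\{\frac d{\eps^2},\frac{d^2}{\eps}\Bigr\}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:na} and~\ref{thm:ad}]
Theorem~\ref{thm:na} follows from Theorem~\ref{thm:naupper},
Proposition~\ref{prop:spike} and the first bound of Theorem~\ref{thm:adlower}. For
the upper bound in Theorem~\ref{thm:ad}, run the cheaper of the estimators in
Theorems~\ref{thm:naupper} and~\ref{thm:adupper}. For the lower bound, observe that
\[
\min\Bigl\{\frac{d}{\eps^2}+\frac{d^{3/2}}{\eps},\
\frac{d^2}{\eps}+\frac{\sqrt d}{\eps^2}\Bigr\}
\le\min\Bigl\{\frac d{\eps^2},\frac{d^2}\eps\Bigr\}
+\frac{d^{3/2}}\eps+\frac{\sqrt d}{\eps^2}.
\]
Each term on the right is $O(n)$, by Theorem~\ref{thm:adlower} and
Proposition~\ref{prop:spike}.
\end{proof}

\begin{thebibliography}{LLTQL26}

\bibitem[AB26]{AB26}
O.~Akresh and J.~Beckey.
Tight bounds for purity and product testing from partial transposition.
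arXiv:2608.27217, 2026.

\bibitem[AISW20]{AISW20}
J.~Acharya, I.~Issa, N.~V. Shende, and A.~B. Wagner.
Estimating quantum entropy.
\emph{IEEE Journal on Selected Areas in Information Theory}, 1(2), 2020.

\bibitem[ALL22]{ALL22}
A.~Anshu, Z.~Landau, and Y.~Liu.
Distributed quantum inner product estimation.
In \emph{STOC}, 2022.

\bibitem[BCL20]{BCL20}
S.~Bubeck, S.~Chen, and J.~Li.
Entanglement is necessary for optimal quantum property testing.
In \emph{FOCS}, 2020.

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
inequalities for log concave functions, and with an application to the diffusion
equation.
\emph{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem[BR88]{BR88}
P.~J. Bickel and Y.~Ritov.
Estimating integrated squared density derivatives: sharp best order of convergence
estimates.
\emph{Sankhy\=a, Series A}, 50:381--393, 1988.

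\bibitem[CHLL22]{CHLL22}
S.~Chen, B.~Huang, J.~Li, and A.~Liu.
Tight bounds for quantum state certification with incoherent measurements.
In \emph{FOCS}, 2022.

\bibitem[CHLLS23]{CHLLS23}
S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke.
When does adaptivity help for quantum state learning?
In \emph{FOCS}, 2023.

\bibitem[Eld13]{Eld13}
R.~Eldan.
Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\emph{Geometric and Functional Analysis}, 23:532--569, 2013.

\bibitem[KLMR26]{KLMR26}
U.~Keskin, J.~Luo, M.~Majid, and M.~Radzihovsky.
Tight lower bounds for state tomography with limited entanglement.
arXiv:2609.05718, 2026.

\bibitem[LLTQL26]{LLTQL26}
Z.~Li, M.~Liu, C.~Tian, S.~Qin, and J.~C.~S. Lui.
Optimal sample complexity of purity estimation and purest state identification with
limited quantum memory.
arXiv:2611.36429, 2026.

\bibitem[LW26]{LW26}
J.~Lee and C.~Wadhwa.
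Optimal purity estimation with incoherent measurements.
arXiv:2609.40248, 2026.

\bibitem[NP05]{NP05}
\c{S}.~Nacu and Y.~Peres.
Fast simulation of new coins from old.
\emph{Annals of Applied Probability}, 15:93--115, 2005.

\bibitem[Pr\'e73]{Pre73}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem[PTTW26]{PTTW26}
A.~Pelecanos, X.~Tan, E.~Tang, and J.~Wright.
Beating full state tomography for unentangled spectrum estimation.
In \emph{SODA}, 2026.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[WC26]{WC26}
C.~Wadhwa and S.~Chen.
Optimal quantum state testing even with limited entanglement.
arXiv:2604.07460, 2026.

\end{thebibliography}
\end{document}
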